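# DIFFERENTIABLE DENSITY FUNCTIONALS AND THE SIZE OF THEIR DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the accuracy with which a differentiable density functional can be estimated depends on how far beyond the statistical model it remains differentiable. The model is a Hölder ball of densities on the torus, bounded away from zero. The functional has smoothness $s\ge 2$ in the $L_p$-norm, $1\le p\le\infty$, with square-integrable derivatives if $p>2$. It is defined only on the densities near the model, in a norm of lower smoothness and of integrability $q\ge p$. We find the worst-case minimax rate over these functionals, up to logarithmic factors, for all values of the parameters. The norm and the domain each contribute an effective dimension. For instance, if the derivative is Lipschitz in $L_1$ on an $L_1$-neighbourhood of the model, any positive Hölder exponent allows root-$n$ estimation. On an $L_2$-neighbourhood the threshold is a quarter of the dimension. Above the threshold we obtain an asymptotically efficient estimator for which the smoothed bootstrap is valid.

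*Key words and phrases:* Density functionals, local differentiability, minimax rates, asymptotic efficiency, smoothed bootstrap, random codes.

## 1. Introduction

The differential method studies the estimation of a density functional $T(f)$ through an expansion

$$T(g)=T(f)+\int\Psi_f\,(g-f)+\text{remainder},\tag{1.1}$$

where $g$ is a density estimator and $\Psi_f$ is the influence function. Cuevas and Romo (1997) use it to prove asymptotic normality of kernel plug-in estimators when the remainder is $O(\|g-f\|_2^2)$.

Two choices lie behind (1.1). One is the norm, and these authors propose in their last section to try the $L_1$- and supremum norms. The other is the set $\mathcal D$ of densities on which the expansion holds, which they assume big enough to contain the estimators. This looks like a matter of convenience, since the values of $T$ outside the model play no part in the estimation problem. We show that the size of $\mathcal D$ in fact limits what any estimator can guarantee, and we determine the joint effect of the two choices.

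Let $\mathcal F$ be a ball of $\beta$-Hölder densities on the $d$-dimensional torus, bounded away from zero. Let $\mathcal D$ be a neighbourhood of $\mathcal F$, among densities bounded away from zero, in a norm with $t<\beta$ derivatives in $L_q$. Let $\mathcal T$ be the unit ball of functionals on $\mathcal D$ with smoothness $s\ge2$ in the $L_p$-norm, $p\le q$ (see Definition 2.1). Lipschitz differentiability is the case $s=2$. Put $a_r=\min(1-1/r,\,1/2)$ and

$$d_p=2a_pd,\qquad d_{\mathcal D}=d-\frac{\beta-t}{a_q}\quad(d_{\mathcal D}=-\infty\text{ if }q=1),$$

$$\gamma=\min\left\{\frac{4\beta}{4\beta+d_p},\ \frac{s\beta}{2\beta+\max(d_p,d_{\mathcal D})}\right\}.\tag{1.2}$$

Our main result is that, for samples of size $n$ and all large $n$,

$$c\left(n^{-1/2}+\frac{n^{-\gamma}}{(\log n)^C}\right)\le\sup_{T\in\mathcal T}\,\inf_{T_n}\,\sup_{f\in\mathcal F}\big(E_f(T_n-T(f))^2\big)^{1/2}\le C\left(n^{-1/2}+n^{-\gamma}(\log n)^C\right).\tag{1.3}$$

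The upper bound is proved in Section 2 (Theorem 2.1). There we also obtain asymptotic normality and the validity of the smoothed bootstrap when $\gamma>1/2$. The estimator comes from an artificial resampling scheme designed to stay inside $\mathcal D$, and $d_{\mathcal D}$ marks the resolution at which the scheme leaves $\mathcal D$. In Section 3 we show that this obstacle is real: at that resolution, a functional can be smooth on $\mathcal D$, even in the $L_1$-norm, and still oscillate freely on a large random family of densities. Section 4 contains examples.

### 1.1 *Smooth functionals and minimax rates: some background*

For $\int f^2$ and other smooth integral functionals the exponent is $\min\{1/2,\,4\beta/(4\beta+d)\}$. See Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996).

General smooth functionals on $L_2$ were studied in Gaussian white noise by Ibragimov *et al.* (1987) and Nemirovski (1990, 2000), under Hilbert–Schmidt type conditions on the derivatives. The threshold $s>1+d/(2\beta)$ comes from their work. So do unbiased estimation of Taylor polynomials and lower bounds built from bumps on a packing set. For $p=2$ we have $d_p=d>d_{\mathcal D}$, so (1.2) reduces to the classical exponents and the domain has no effect.

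For Banach spaces, general methods of bias reduction are given by Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The first two papers bound the nonlinear error by the $s$-th power of the norm error of a base estimator, and the first notes that its matching lower bound does not cover general Banach spaces. No density estimator has worst-case $L_p$-error of smaller order than $n^{-\beta/(2\beta+d)}$ on $\mathcal F$. Bounds of that type therefore stop at the exponent $s\beta/(2\beta+d)$. The second exponent in (1.2) is strictly larger for every $p<2$.

The gain comes from expanding in one small independent piece at a time, as in Lindeberg's proof of the central limit theorem. Jourdain and Tse (2021) use this device for functionals of the empirical measure whose derivative is Hölder in total variation. Their functionals are smooth on a set containing the empirical measures, and their central limit theorem is the closest earlier result to our case $p=q=1$. We know of no earlier minimax result in which the domain of the functional affects the rate.

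## 2. Estimation within a given domain

We work on the torus $[0,1)^d$. The norm $\|\cdot\|_{t,q}$ is the $L_q$-norm if $t=0$ and the Besov $B^t_{q,\infty}$-norm if $t>0$. The following assumptions hold throughout.

**(F0)** $\mathcal F$ is the set of densities $f\ge1/2$ whose Hölder norm of order $\beta>0$ is at most $M$, where $M>1$.

**(D0)** For some $\eta>0$, $0\le t<\beta$ and $1\le q\le\infty$, $\mathcal D$ is the set of densities $g\ge1/4$ such that $\|g-f\|_{t,q}\le\eta$ for some $f\in\mathcal F$.

**(T0)** $1\le p\le q$ and $s\ge2$.

We write $m=\lceil s\rceil-1$, $\bar p=\min(p,2)$, $b=\beta/d$ and $\tau=t/d$. The constants $c,C$ depend only on the parameters in these assumptions. The notation $A\lesssim B$ means $A\le C(\log n)^CB$, while $\asymp$ allows constant factors only. The sample size is always large.

For a symmetric $r$-linear form $A$, let $\|A\|$ be the least constant such that

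$$|A[h_1,\dots,h_r]|\le\|A\|\,\|h_1\|_{\bar p}\,\|h_2\|_p\cdots\|h_r\|_p .$$

DEFINITION 2.1. *The class $\mathcal T$ consists of the functionals $T:\mathcal D\to[-1,1]$ which are $m$ times continuously differentiable on every finite-dimensional section of $\mathcal D$, and whose derivatives, as forms on the span of $\mathcal D-\mathcal D$, satisfy*

$$\|D^rT(g)\|\le1\quad(1\le r\le m),\qquad\|D^mT(g)-D^mT(g')\|\le\|g-g'\|_p^{s-m}.$$

For $p\le2$ this is ordinary smoothness of order $s$ in $L_p$. For $p>2$ one argument is measured in $L_2$; otherwise even linear functionals could have influence functions of infinite variance. In all cases $DT(g)[h]=\int\Psi_gh$, where we take $\int\Psi_g=0$, and

$$\|\Psi_g\|_2\le1,\qquad\|\Psi_g-\Psi_{g'}\|_2\le\|g-g'\|_p.\tag{2.1}$$

*A decomposition of the density.* Let $S_j$ be the space of periodic tensor-product splines with mesh $2^{-j}$ and a fixed degree larger than $\beta+1$. Let $\Pi_j$ be the orthogonal projection onto $S_j$, and put $N_j=2^{jd}$, $\delta_j=N_j^{-b}$. The $N_j$ B-splines $B_i$, $i\in I_j$, are nonnegative, add up to one and have integral $1/N_j$. We use the standard estimates (DeVore and Lorentz (1993), Meyer (1992))

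$$\Big\|\sum_{i\in I_j}x_iB_i\Big\|_r\asymp N_j^{-1/r}\|x\|_{\ell_r},\qquad\|h\|_{t,q}\le CN_j^\tau\|h\|_q,\qquad\|f-\Pi_jf\|_\infty\le C\delta_j,\tag{2.2}$$

for $1\le r\le\infty$, $h\in S_j$ and $f\in\mathcal F$.

Choose levels $J_0<J_1$ with $N_{J_0}^{1+2b}\asymp n^{1/4}$ and $\delta_{J_1}\asymp1/n$. All levels below lie in $[J_0,J_1]$, so there are $O(\log n)$ of them. Put $f_{J_0}=\Pi_{J_0}f-\int f$ and $f_j=\Pi_jf-\Pi_{j-1}f$ for $j>J_0$. Define coefficients $\theta_i$ by $f_j=N_j^{1/2}\sum_{I_j}\theta_iB_i$. Since $\int f_j=0$,

$$f_j=\sum_{i\in I_j}\theta_i\psi_i,\qquad\psi_i=N_j^{1/2}(B_i-1/N_j).$$

By (2.2),

$$\Big\|\sum_{I_j}x_i\psi_i\Big\|_r\le CN_j^{1/2-1/r}\|x\|_{\ell_r},\qquad\sum_{I_j}\Big(\int h\psi_i\Big)^2\le C\|h\|_2^2.\tag{2.3}$$

Also, for $j>J_0$ and $f\in\mathcal F$, we have $|\theta_i|\le\vartheta_j:=C_0\delta_jN_j^{-1/2}$.

Each coefficient is linear in $f$, say $\theta_i=\int\tilde\psi_if$ with $\tilde\psi_i\in S_j$. Orthogonality of the $f_j$ gives $\sum_i\theta_i^2\le C\|f\|_2^2$ for all $f\in L_2$. By duality there is a constant $K$ such that

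$$\int\Big(\sum_ix_i\tilde\psi_i\Big)^2f\le K\sum_ix_i^2,\qquad f\in\mathcal F.\tag{2.4}$$

Put $n'=n-n^{2/3}$, $v=K/n'$, $\sigma^2=2(m+43)v\asymp1/n$, and

$$\rho_j=\sigma N_j^{a_p},\qquad\omega_j=N_j^{\tau-b}\big(\sigma^2N_j^{1+2b}\big)^{a_q}.$$

Let $J$ be the largest level with

$$\sigma^2N_J^{\,2b+\max(d_p,d_{\mathcal D})/d}\le(\log n)^{-L},\tag{2.5}$$

where $L$ is a large constant. The constants hidden in $\lesssim$ will not depend on $L$. We have $J_0\le J<J_1$.

Let $\omega=\max(\omega_J,N_{J_0}^{\tau-b})$. If $q>1$, then $\omega_J=(\sigma^2N_J^{2b+d_{\mathcal D}/d})^{a_q}\le(\log n)^{-La_q}$. If $q=1$, then $\omega=N_{J_0}^{\tau-b}$. So the choice of $L$ makes $\omega$ smaller than any prescribed power of $1/\log n$. Since $\omega_j$ is monotone in $j$,

$$\omega_j\le\omega,\qquad\sigma\le\rho_j\le\rho_J\le\delta_J\le\delta_j\le\omega\qquad(j\le J).\tag{2.6}$$

*Artificial observations.* We introduce *main* observations $Z_i$ at the levels $j\le J$, and *auxiliary* observations $Z_i^{(1)},\dots,Z_i^{(m)}$ at all levels. They are independent, with mean $\theta_i$ and variance $\sigma^2$.

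A level $j\le J$ is called *sparse* if $q<2$ and $\delta_j^2<\sigma^2N_j$. The level $J_0$ is never sparse. All the observations are normal except the main ones at sparse levels, which are

$$Z_i=h_j(P_i'+2P_i''-3\lambda_j),\qquad h_j=\frac{\sigma^2}{20\vartheta_j},\qquad\lambda_j=\frac{80\vartheta_j^2}{\sigma^2}.\tag{2.7}$$

Here $P_i'$ and $P_i''$ are independent Poisson variables with means $\lambda_j+2\theta_i/h_j$ and $\lambda_j-\theta_i/(2h_j)$. Both means are at least $\lambda_j/2$, because $\lambda_jh_j=4\vartheta_j$. The mean of (2.7) is $\theta_i$, its variance is $5\lambda_jh_j^2=\sigma^2$, and the pair $(P_i',P_i'')$ has Fisher information at most $43/\sigma^2$. Thus the total information $\mathcal I_i$ on $\theta_i$ is at most $1/(2v)$.

The first lemma converts any statistic of the artificial observations into a statistic of the real sample. Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $\nu$ be an independent Poisson variable with mean $n'$.

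LEMMA 2.1. *There is a linear map $G\mapsto\widehat G$, not depending on $f$, from statistics of polynomial growth in the artificial observations to statistics of $(X_1,\dots,X_\nu)$, such that*

$$E_f\widehat G^{\,2}\le E_{\theta(f)}G^2,\qquad f\in\mathcal F.$$

*It fixes constants and sends each of $Z_i$, $Z_i^{(r)}$ to $n'^{-1}\sum_{l\le\nu}\tilde\psi_i(X_l)$.*

PROOF. For an entire function $Q$ of the coefficients, put

$$\|Q\|_{\theta,v}^2=\sum_\alpha\frac{|\partial^\alpha Q(\theta)|^2v^{|\alpha|}}{\alpha!}=E|Q(\theta+\sqrt v\,\zeta)|^2,$$

where $\zeta$ is a standard complex normal vector.

The artificial observations are defined for $\theta$ in an open box containing $\theta(\mathcal F)$, and $0=\theta(1)\in\theta(\mathcal F)$. Let $\Theta(\theta)=E_\theta G$. For normal and Poisson variables, the likelihood ratio $\ell(u)$ of $\theta+u$ with respect to $\theta$ satisfies

$$E_\theta\,\ell(u)\ell(u')=\exp\Big(\sum_i\mathcal I_iu_iu_i'\Big).$$

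Hence $\ell(u)=\sum_\alpha\ell_\alpha u^\alpha$, with orthogonal coefficients and $E_\theta\ell_\alpha^2=\mathcal I^\alpha/\alpha!$. It follows that $\Theta(\theta+u)=\sum_\alpha E_\theta(G\ell_\alpha)u^\alpha$ extends to an entire function. By Bessel's inequality,

$$\|\Theta\|^2_{\theta,2v}\le E_\theta G^2,\qquad\theta\in\theta(\mathcal F).\tag{2.8}$$

With $\tilde\psi=(\tilde\psi_i)_i$, define

$$Q^\sharp=\sum_{r=0}^\nu n'^{-r}\sum_{l_1<\dots<l_r\le\nu}D^rQ(0)[\tilde\psi(X_{l_1}),\dots,\tilde\psi(X_{l_r})],\qquad\widehat G=\Theta^\sharp .$$

This map is linear and acts as stated on constants and on single observations. For $Q_x(z)=e^{x\cdot z}$ we get $Q_x^\sharp=\prod_{l\le\nu}(1+x\cdot\tilde\psi(X_l)/n')$. Therefore

$$E_fQ_x^\sharp Q_y^\sharp=\exp\big((x+y)\cdot\theta+x^\top\Sigma y/n'\big),\qquad\Sigma=\int\tilde\psi\tilde\psi^\top f.$$

Differentiating at $x=y=0$ and using (2.4), we obtain for every real polynomial $Q$

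$$E_f(Q^\sharp)^2=\sum_r\frac{\langle D^rQ(\theta),\Sigma^{\otimes r}D^rQ(\theta)\rangle}{r!\,n'^r}\le\|Q\|_{\theta,v}^2.$$

Let $\Theta_k$ be the Taylor polynomials of $\Theta$ at $0$. By (2.8), they converge to $\Theta$ in $\|\cdot\|_{0,2v}$. They also converge in $\|\cdot\|_{\theta,v}$, since the density of $\theta+\sqrt v\zeta$ is bounded by a multiple of that of $\sqrt{2v}\zeta$. Finally $\Theta_k^\sharp=\Theta^\sharp$ for $k\ge\nu$, so Fatou's lemma and (2.8) complete the proof. ∎

*Remark 1.* The two ingredients are classical. Inequality (2.8) is the bound of Bhattacharyya (1946), and the second moment formula is the Fock space isometry for Poisson processes (Last and Penrose (2011)). The sparse variables (2.7) are a Poisson form of Maurey's empirical method (Pisier (1981)). Their jumps are positive so that the resampled functions remain densities. Two jump sizes are used so that the variance does not depend on $\theta_i$.

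Write $\varepsilon_i=Z_i-\theta_i$ and $\xi_j=\sum_{I_j}\varepsilon_i\psi_i$, and define $\xi_j^{(r)}$ in the same way from the auxiliary observations. At a sparse level we have $p<2$, $\lambda_j\le C$ and $N_j\lambda_j\asymp k_j:=\delta_j^2/\sigma^2\ge1$. Since $E|\varepsilon_i|^r\le C\lambda_jh_j^r$, (2.3) gives

$$\sum_{i\in I_j}E\|\varepsilon_i\psi_i\|_p^r\le C\rho_j^r(\sigma/\delta_j)^{r-2},\qquad2\le r\le4.\tag{2.9}$$

The next lemma shows that the main noise fits inside the domain.

LEMMA 2.2. *With probability $1-O(n^{-A})$ for every $A$, uniformly in $f\in\mathcal F$, all the functions $\xi=\sum_{j\le J}\sum_{I_j}u_i\varepsilon_i\psi_i$ with $u_i\in[0,1]$ satisfy*

$$\|\xi\|_q+\|\xi\|_{t,q}+\sup(-\xi)\lesssim\omega .$$

PROOF. By (2.2) and (2.6), it suffices to show that the level-$j$ part of $\xi$ has $L_q$-norm $\lesssim N_j^{-\tau}\omega_j$ and negative part $\lesssim\omega$.

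At a normal level, $\max|\varepsilon_i|\le\sigma\log n$ with the required probability, so the supremum norm is $\lesssim\sigma N_j^{1/2}$. This quantity equals $N_j^{-\tau}\omega_j$ if $q\ge2$. It is at most $N_j^{-\tau}\omega_j$ if $q<2$, because then $\sigma^2N_j^{1+2b}\le1$.

At a sparse level, with the required probability, all the Poisson variables are at most $\log^2n$ and their sum is at most $Ck_j\log^2n$. By (2.3), the $L_q$-norm is

$$\lesssim N_j^{1/2-1/q}h_jk_j^{1/q}\asymp N_j^{-\tau}\omega_j.$$

Moreover $\varepsilon_i\ge-C\lambda_jh_j$, and the $B_i$ are a nonnegative partition of unity. Hence the negative part is at most $CN_j^{1/2}\lambda_jh_j+N_j^{-1/2}\sum|\varepsilon_i|\lesssim\delta_j$. ∎

Let $g_j=\sum_{j<l\le J_1}f_l$, so that $\|g_j\|_\infty\le C\delta_j$. We need to estimate polynomials in $g_j$. We do so by a truncation of the kind used by Kerkyacharian and Picard (1996) and Robins *et al.* (2008). Put $Q_n=n^{-4\beta/(4\beta+d_p)}$.

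For a constant $A$, let $U_j(A)=A$. For a linear form $A$, let $U_j(A)=A[g_j+\sum_{l>j}\xi_l^{(1)}]$. By (2.3), this is unbiased with variance $\lesssim\sigma^2\|A\|^2$.

LEMMA 2.3. *For each symmetric $r$-linear form $A$, $2\le r\le m$, there is a polynomial $U_j(A)$ in the auxiliary observations, linear in $A$, such that*

$$\big(E(U_j(A)-A[g_j,\dots,g_j])^2\big)^{1/2}\lesssim\|A\|(\sigma\omega+Q_n),\qquad f\in\mathcal F.$$

PROOF. Assume $\|A\|\le1$. Expand $A[g_j,\dots,g_j]$ into $O(\log^rn)$ terms $A[f_{j_1},\dots,f_{j_r}]$, and order each so that $j_1\ge\dots\ge j_r$. Estimating such a term by zero gives an error at most $Cu$, where $u=\prod_l\delta_{j_l}$. We claim that the unbiased estimator $A[f_{j_1}+\xi_{j_1}^{(1)},\dots,f_{j_r}+\xi_{j_r}^{(r)}]$ has standard deviation $\lesssim w$, where

$$w=\sigma\prod_{l\ge2}\max(\delta_{j_l},\rho_{j_l}).$$

Its error is a sum of terms with noise in a nonempty set $S$ of arguments. Let $l_0=\min S$. By symmetry we may measure argument $l_0$ in $L_{\bar p}$, and by (2.3) it contributes a factor $C\sigma^2$ to the second moment. Each other argument $l\in S$ contributes a factor $\lesssim\rho_{j_l}^2$. For $p\le2$ this follows by expanding in the independent coefficients, since $\sigma^2\sum_{I_j}\|\psi_i\|_p^2\le C\rho_j^2$. For $p>2$ it follows from $E\|\xi_j^{(l)}\|_\infty^2\lesssim\sigma^2N_j=\rho_j^2$. Each argument $l\notin S$ contributes $C\delta_{j_l}^2$. As $\delta_{j_1}\le\delta_{j_{l_0}}$, the claim follows.

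We use the unbiased estimator when $w<u$ and zero otherwise. It remains to bound $\min(u,w)$. If $\rho_{j_l}\le\delta_{j_l}$ for all $l\ge2$, then $w\le\sigma\delta_{J_0}\le\sigma\omega$. Otherwise, suppose that this inequality fails for exactly $k-1\ge1$ indices $l\ge2$, and let $N$ be the geometric mean of the corresponding $N_{j_l}$. Then $u\le N^{-kb}$ and $w\le\sigma^kN^{(k-1)a_p}$. A weighted geometric mean eliminates $N$ and gives $\min(u,w)\le\sigma^x$, where

$$x=\frac{b}{b/k+a_p(k-1)/k^2}\ge\frac{4b}{2b+a_p}.$$

Thus $\min(u,w)\le CQ_n$. ∎

THEOREM 2.1. *Assume* (F0), (D0) *and* (T0). *For every $T\in\mathcal T$ there are estimators $T_n$, based on $X_1,\dots,X_n$ and an independent randomization, such that*

$$\sup_{f\in\mathcal F}\big(E_f(T_n-T(f))^2\big)^{1/2}\le C\big(n^{-1/2}+n^{-\gamma}(\log n)^C\big).\tag{2.10}$$

*If $\gamma>1/2$, then also*

$$\sup_{f\in\mathcal F}\ nE_f\Big(T_n-T(f)-\frac1n\sum_{l=1}^n\Big(\Psi_f(X_l)-\int\Psi_ff\Big)\Big)^2\to0.\tag{2.11}$$

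PROOF. *Step 1: localization.* Let $\mathcal A=\{g\in S_{J_1}:\int g=1\}$. Let $\mathcal D_0$ be the set of $g\in\mathcal A$ with $g\ge1/3$ and $\|g-f\|_{t,q}\le\eta/2$ for some $f\in\mathcal F$. The dimension of $\mathcal A$ is polynomial in $n$, and our norms on $S_{J_1}$ are equivalent up to powers of $n$. So an $L_2$-neighbourhood of $\mathcal D_0$ in $\mathcal A$, of radius $n^{-C}$, lies in $\mathcal D$. We multiply $T$ by a smooth cutoff supported in this neighbourhood and equal to one near $\mathcal D_0$. We may then regard $T$ as defined on all of $\mathcal A$, with derivatives and Hölder constant bounded by a power of $n$.

Let $\xi_j^0$ be an independent version of the main noise for $\theta=0$, that is, for the uniform density. Every spline at which $T$ is evaluated or expanded below is a convex combination of functions $\Pi_jf$, plus at most two functions of the kind in Lemma 2.2. By (2.2),

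$$\|\Pi_jf-f\|_{t,q}+\|\Pi_jf-f\|_\infty\le C\omega.$$

Take $L$ large. Outside an event of probability $O(n^{-A})$ for every $A$, all these splines lie in $\mathcal D_0$. Since $p\le q$, they are also within $L_p$-distance $\lesssim\omega$ of $f$.

All our sums have polynomially many terms, and the terms have polynomially bounded moments. By the Cauchy–Schwarz inequality, the exceptional events therefore add $O(n^{-2})$ to each bound below. We do not mention them again.

*Step 2: the artificial estimator.* For $j\le J$, define

$$Y_j=1+\sum_{l\le j}\sum_{i\in I_l}Z_i\psi_i,\qquad y_j=Y_j+g_j=\Pi_{J_1}f+\sum_{l\le j}\xi_l .$$

If $s>2$, we correct for the bias of each level by means of the known functions

$$\Delta_j(x)=T(x)-E\,T(x+\xi_j^0).$$

For $p\le2$, add the terms $\varepsilon_i^0\psi_i$ of $\xi_j^0$ one at a time, and let $\xi^0_{<i}$ be the sum of those preceding $i$. The first order terms have mean zero, so

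$$\Delta_j(x)=-\sum_{i\in I_j}E\int_0^1(1-u)\,D^2T(x+\xi^0_{<i}+u\varepsilon_i^0\psi_i)[\varepsilon^0_i\psi_i,\varepsilon^0_i\psi_i]\,du.\tag{2.12}$$

For $p>2$, use the same formula with $\xi_j^0$ as a single term. In both cases the expected squared $L_p$-norms of the terms add up to $\lesssim\rho_j^2$. Now differentiate (2.12). On the segment from $Y_{j-1}$ to $y_{j-1}$, the derivatives of $\Delta_j$ up to order $m-2$ have norm $\lesssim\rho_j^2$. The last of them is Hölder of order $s-m$ there, with constant $\lesssim\rho_j^2$.

Define

$$G=\sum_{r=0}^m\frac{U_J(D^rT(Y_J))}{r!}+\sum_{j=J_0+1}^J\sum_{r=0}^{m-2}\frac{U_{j-1}(D^r\Delta_j(Y_{j-1}))}{r!},$$

$$G_0=T(y_J)+\sum_{j=J_0+1}^J\Delta_j(y_{j-1}),$$

where the sums over $j$ are omitted if $s=2$. The statistic $G$ does not depend on $f$.

We compare $G$ with $G_0$. The Taylor remainder for $T$ is $O(\delta_J^s)$. The Taylor remainder for $\Delta_j$ is

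$$\lesssim\rho_j^2\delta_j^{s-2}=\sigma^2N_j^{2a_p-b(s-2)}\le\max(\sigma^2,\delta_J^s).$$

Indeed, the middle expression is either at most $\sigma^2$ or increasing in $j$, and $\rho_J\le\delta_J$. Put $e_n=\delta_J^s+Q_n+\sigma\omega$. Applying Lemma 2.3 conditionally on the main observations, we get

$$G=G_0+DT(Y_J)\Big[\sum_{l>J}\xi_l^{(1)}\Big]+R_1,\qquad(ER_1^2)^{1/2}\lesssim e_n.\tag{2.13}$$

The linear terms from the $\Delta_j$ have errors $\lesssim\sigma\rho_j^2\le\sigma\omega$, and these are included in $R_1$. By (2.1) and (2.3), we may replace $DT(Y_J)$ by $DT(f)$ in (2.13) at a cost $\lesssim\sigma\omega$.

*Step 3: the mean of $G_0$.* First,

$$|ET(y_{J_0})-T(f)|\lesssim n^{-1}+\sigma^2N_{J_0}\le C\sigma\omega.$$

If $s=2$, the argument for (2.12), with the Lipschitz bound on $DT$, gives $|ET(y_j)-ET(y_{j-1})|\lesssim\rho_j^2\le\delta_J^2$. If $s>2$, then

$$EG_0=ET(y_{J_0})+\sum_{j=J_0+1}^J\big(ET(y_{j-1}+\xi_j)-ET(y_{j-1}+\xi_j^0)\big).$$

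The summands vanish at normal levels. At a sparse level, replace $\varepsilon_i$ by $\varepsilon_i^0$ one at a time. These variables have the same first two moments, so the summand is bounded by a multiple of (2.9) with $r=\min(s,3)$. By (2.6), this is at most $C\delta_J^s$ if $s\le3$, and at most $C\sigma\omega$ if $s>3$. In every case,

$$|EG_0-T(f)|\lesssim e_n.\tag{2.14}$$

*Step 4: the fluctuation of $G_0$.* Let $T^\circ(x)=T(x)-\int\Psi_fx$, and let $y$ be one of the functions $y_j$ or $y_{j-1}+\xi_j^0$. By the Efron–Stein inequality, $\operatorname{Var}T^\circ(y)$ is at most the sum of the expected conditional variances in the single noise coordinates.

For a normal coordinate, the Gaussian Poincaré inequality bounds the summand by $\sigma^2E(DT^\circ(y)[\psi_i])^2$. For a sparse coordinate $\varepsilon_i$, the function $y-\varepsilon_i\psi_i$ is independent of $\varepsilon_i$, and the summand is at most

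$$\begin{aligned}E\big(T^\circ(y)-T^\circ(y-\varepsilon_i\psi_i)\big)^2&\le2\sigma^2E\big(DT^\circ(y-\varepsilon_i\psi_i)[\psi_i]\big)^2+2E\|\varepsilon_i\psi_i\|_p^4\\&\le4\sigma^2E\big(DT^\circ(y)[\psi_i]\big)^2+6E\|\varepsilon_i\psi_i\|_p^4.\end{aligned}$$

We sum over $i$, using (2.1), (2.3) and (2.9). This gives

$$\operatorname{Var}T^\circ(y)\lesssim\sigma^2E\|y-f\|_p^2+\sigma^2\rho_J^2\lesssim\sigma^2\omega^2.$$

The functions $\Delta_j$ do not change when $T$ is replaced by $T^\circ$, and conditional expectation does not increase variance. Hence $G_0-\int\Psi_f\sum_{j\le J}\xi_j$ has standard deviation $\lesssim\sigma\omega$. With (2.13) and (2.14), we obtain

$$G=T(f)+\sum_i(Z_i^*-\theta_i)\int\Psi_f\psi_i+R,\qquad(ER^2)^{1/2}\lesssim e_n,\tag{2.15}$$

where $Z_i^*=Z_i$ up to level $J$ and $Z_i^*=Z_i^{(1)}$ above it. We now fix $L$ so large that the term $\sigma\omega$, with its logarithmic factor, is $o(n^{-1/2})$. By (2.5),

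$$(ER^2)^{1/2}\le Cn^{-\gamma}(\log n)^C+o(n^{-1/2}).\tag{2.16}$$

*Step 5: return to the sample.* For every $h\in L_2$ we have $\sum_i(\int\tilde\psi_ih)\psi_i=\Pi_{J_1}h-\int h$. By duality, $\sum_i(\int\Psi_f\psi_i)\tilde\psi_i=\Psi':=\Pi_{J_1}\Psi_f$. Apply Lemma 2.1 to (2.15), with $f$ held fixed. This gives

$$\widehat G=T(f)+\frac1{n'}\sum_{l\le\nu}\Big(\Psi'(X_l)-\int\Psi'f\Big)+\Big(\frac\nu{n'}-1\Big)\int\Psi'f+\widehat R,\tag{2.17}$$

where $\widehat R$ also satisfies (2.16).

Let $\tilde f\in\mathcal F$ be an estimator based on $X_1,\dots,X_n$ which is uniformly consistent in the supremum norm. A nearest point of $\mathcal F$ to a suitable kernel estimator will do. Define

$$T_n=\widehat G-\Big(\frac{\nu}{n'}-1\Big)\int\Psi_{\tilde f}\tilde f\quad\text{if }\nu\le n,\qquad T_n=0\quad\text{otherwise}.$$

The event $\nu>n$ has probability at most $\exp(-cn^{1/3})$. By (2.1), $\int\Psi'f-\int\Psi_{\tilde f}\tilde f$ tends to zero in mean square, uniformly in $f$, and it is independent of $\nu$. The centred sum in (2.17) has variance at most $M/n'$. This proves (2.10).

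For (2.11), note that $\{\Psi_f:f\in\mathcal F\}$ is compact in $L_2$, so $\|\Psi'-\Psi_f\|_2\to0$ uniformly in $f$. Also $E|\nu-n|=o(n)$. Hence the centred sum in (2.17) differs from the one in (2.11) by $o(n^{-1/2})$ in root mean square. ∎

The expansion (2.11) is the usual criterion for asymptotic efficiency in a nonparametric model. Its uniformity gives the validity of the smoothed bootstrap.

COROLLARY 2.1. *In Theorem 2.1, let $\gamma>1/2$, $f\in\mathcal F$ and $\sigma_f^2=\operatorname{Var}_f\Psi_f(X_1)$. Then $\sqrt n(T_n-T(f))\to N(0,\sigma_f^2)$ weakly. Suppose further that $\hat f_n\in\mathcal F$ and $\|\hat f_n-f\|_\infty\to0$ almost surely (or in probability). Let $T_n^0$ be the estimator computed from a sample of size $n$ drawn from $\hat f_n$. Then, conditionally on the data,*

$$\sqrt n\big(T_n^0-T(\hat f_n)\big)\to N(0,\sigma_f^2)\quad\textit{weakly, almost surely (or in probability).}$$

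PROOF. It suffices to prove the convergence when sampling from a deterministic sequence in $\mathcal F$ which tends uniformly to $f$. By (2.11), only the linear term matters. By (2.1), its influence function may be replaced by $\Psi_f$. Lindeberg's condition holds because $\Psi_f\in L_2$ and the densities are bounded by $M$. ∎

## 3. Lower bounds

Fix a compactly supported orthonormal wavelet whose smoothness and number of vanishing moments exceed $\beta$. At a high level $j$, take $N\asymp2^{jd}$ translates $\varphi_1,\dots,\varphi_N$ with disjoint supports, normalized by $\int\varphi_i^2=1/N$. On $\mathbb R^N$ write

$$|x|_r=\Big(N^{-1}\sum|x_i|^r\Big)^{1/r},\qquad(x,y)=N^{-1}\sum x_iy_i.$$

Let $x(g)=(N\int g\varphi_i)_i$. The usual bounds for wavelet coefficients (Meyer (1992)) give

$$|x(g)|_r\le C\|g\|_r,\qquad|x(g)|_q\le CN^{-\tau}\|g\|_{t,q}.\tag{3.1}$$

Put $\delta=c_0N^{-b}$ with $c_0$ small. For $u\in[-1,1]^N$, the density $f_u=1+\delta\sum u_i\varphi_i$ belongs to $\mathcal F$, and $x(f_u)=\delta u$. The likelihood ratios $\ell_u$ of a sample of size $n$, with respect to the uniform density, satisfy

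$$E\,\ell_u\ell_{u'}=(1+\delta^2(u,u'))^n\le\exp(n\delta^2(u,u')).\tag{3.2}$$

In this section, *risk* means minimax root mean squared error. The following lemma uses the random splitting argument familiar from soft covering (Wyner (1975)).

LEMMA 3.1. *Let $U\subset[-1,1]^N$ be a finite set with at least $100e^{n\delta^2}$ points, and let $\kappa\ge1$. Suppose that for every $U_+\subset U$ there is a smooth $\Phi:\mathbb R^N\to[0,1]$ which equals $1$ on $U_+$ and $0$ on $U\setminus U_+$. Suppose also that, on $x(\mathcal D)/\delta$, its derivatives of order $r\le m+1$ have norm at most $C\kappa^r$ with respect to $|\cdot|_{\bar p}$. Then some $T\in\mathcal T$, depending only on $x(g)$, has risk at least $c(\delta/\kappa)^s$ on $\{f_u:u\in U\}$.*

PROOF. Attach independent random signs $\epsilon_u$ to the points of $U$. By (3.2), the mean square of $|U|^{-1}\sum\epsilon_u\ell_u$ is at most $e^{n\delta^2}/|U|\le1/100$. So for some choice of signs its $L_1$-norm is at most $1/10$. Let $U_+$ be the set of points with positive sign. Under the uniform prior on $U$, every test of $U_+$ against its complement errs with probability at least $0.45$.

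Put $T(g)=c(\delta/\kappa)^s\Phi(x(g)/\delta)$. By (3.1), $\|D^rT\|\le Cc(\delta/\kappa)^{s-r}$ on $\mathcal D$ for $r\le m+1$. Since $\mathcal D$ is convex, the bounds for $r=m$ and $r=m+1$ give the Hölder condition. Thus $T\in\mathcal T$ for small $c$, and the testing bound gives the risk bound. ∎

THEOREM 3.1. *Assume* (F0), (D0) *and* (T0). *Some linear functional in $\mathcal T$ has risk at least $cn^{-1/2}$ on $\mathcal F$. If $\gamma\le1/2$, there is a single functional $T\in\mathcal T$ such that, for all large $n$,*

$$\inf_{T_n}\sup_{f\in\mathcal F}\big(E_f(T_n-T(f))^2\big)^{1/2}\ge c\,n^{-\gamma}(\log n)^{-s-2}.$$

PROOF. The first assertion follows by comparing the densities $1$ and $1+n^{-1/2}\varphi$, for a fixed smooth $\varphi\neq0$ with integral zero. For the second we give three constructions at each level and then add over levels.

*(a) The domain.* Suppose $d_{\mathcal D}>0$, so that $\bar q=\min(q,2)>1$. By (3.1), $x(\mathcal D)/\delta$ lies in the ball $|x|_{\bar q}\le R$, with $R=CN^{b-\tau}\ge1$. Put

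$$V=(4R^{\bar q})^{1/(\bar q-1)},\qquad k=\lceil32V\rceil .$$

Then $N/V\asymp N^{d_{\mathcal D}/d}$. Let $U$ consist of $\lfloor e^{N/(32V)}\rfloor$ independent uniform points of $\{-1,1\}^N$. We claim that, with probability tending to one,

(i) $(u,u')\le1/2$ for any two of these points;

(ii) each $x$ with $|x|_{\bar q}\le R$ satisfies $(u,x)>1/2$ for fewer than $k$ points $u\in U$.

By Hoeffding's inequality, (i) fails with probability at most $|U|^2e^{-N/8}$. This tends to zero since $V\ge4$.

For (ii), write $x=x'+x''$, where $x''$ contains the coordinates larger than $V$ in absolute value. Then

$$|x''|_1\le V^{1-\bar q}R^{\bar q}=1/4,\qquad|x'|_2^2\le V^{2-\bar q}R^{\bar q}=V/4.$$

If $k$ points of $U$ satisfy $(u,x)>1/2$, their average $\bar u$ has $(\bar u,x')>1/4$, and hence $|\bar u|_2^2>1/(4V)$. This last event does not involve $x$. For a fixed set of $k$ points, the coordinates of $\bar u$ are independent and $E\exp(k\bar u_i^2/4)\le\sqrt2$. So the event has probability at most $2^{N/2}e^{-Nk/(16V)}$. There are at most $e^{Nk/(32V)}$ such sets. Thus (ii) fails with probability at most $2^{N/2}e^{-N}$, and the claim is proved.

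Fix such a set $U$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Put $\kappa=4\log k\le C\log N$ and $\phi(y)=\chi(y)e^{\kappa(y-1)}$. For $U_+\subset U$, define

$$F(x)=\sum_{u\in U_+}\phi((u,x)),\qquad\Phi=\chi\circ F .$$

Then $\Phi=1$ on $U_+$, and $\Phi=0$ on $U\setminus U_+$ by (i). Since $e^{\kappa(y-1)}\le1/k$ for $y\le3/4$,

$$|\phi^{(r)}(y)|\le C\kappa^r\big(\phi(y)+k^{-1}1_{\{y>1/2\}}\big),\qquad r\le m+1.$$

We have $|(u,h)|\le|h|_1$ for $u\in U$. So (ii) gives, on the ball $|x|_{\bar q}\le R$,

$$|D^rF(x)[h_1,\dots,h_r]|\le C\kappa^r(F(x)+1)\,|h_1|_1\cdots|h_r|_1 .$$

The derivatives of $\Phi$ vanish where $F>3/4$. By the chain rule they are therefore bounded by $C\kappa^r$ on this ball, with respect to $|\cdot|_1$ and hence to $|\cdot|_{\bar p}$. Lemma 3.1 gives

$$\text{risk}\ge c(\delta/\log N)^s\quad\text{for a sample size }n\asymp N^{2b+d_{\mathcal D}/d}.\tag{3.3}$$

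*(b) The norm.* Suppose $p>1$, and now put $k=\lfloor N^{2a_p}/16\rfloor$ and $r=1/a_p\ge2$. We use a nearly Euclidean section of $\ell_r^N$, as in Figiel *et al.* (1977). Let $\Gamma$ be an $N\times k$ standard Gaussian matrix. By Gordon (1985), its norm from $\ell_2$ to $\ell_r$ has mean at most $\sqrt k+C_rN^{1/r}$, and its extreme singular values have means in $[\sqrt N-\sqrt k,\sqrt N+\sqrt k]$. By Gaussian concentration, with probability tending to one,

$$|\Gamma z|_r\le C\|z\|_{\ell_2},\qquad\tfrac12\|z\|_{\ell_2}\le|\Gamma z|_2\le2\|z\|_{\ell_2}\qquad(z\in\mathbb R^k).\tag{3.4}$$

Put $H=2\sqrt{\log N}$. Each $z\in\{\pm k^{-1/2}\}^k$ has $|\Gamma z|_\infty>H$ with probability at most $2/N$. We can therefore fix $\Gamma$ satisfying (3.4) such that the set $W$ of those $z$ with $|\Gamma z|_\infty\le H$ contains half of the cube. Let $u_z=\Gamma z/H$, and let $P$ be the orthogonal projection onto the range of $\Gamma$. By (3.4) and duality, $|Px|_2\le C|x|_{\bar p}$.

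A Hamming ball of radius $k/4$ covers at most a fraction $e^{-k/8}$ of the cube. So $W$ contains at least $e^{k/8}/2$ points at mutual Euclidean distance at least one. The corresponding $u_z$ form a set $U$ which is $1/(2H)$-separated in $|\cdot|_2$. For $U_+\subset U$, put

$$\Phi(x)=\sum_{u\in U_+}\big(1-\chi(16H^2|Px-u|_2^2)\big).$$

The summands have disjoint supports, so Lemma 3.1 applies with $\kappa=H$. It gives

$$\text{risk}\ge c(\delta/H)^s\quad\text{for a sample size }n\asymp N^{2b+d_p/d}.\tag{3.5}$$

*(c) The quadratic term.* Keep the notation of (b). Let $T(g)=c\chi_1(|Px(g)|_2^2)$, where $\chi_1$ is smooth, compactly supported and equal to the identity on $[0,1]$. For small $c$ we have $T\in\mathcal T$. Also $T(1)=0$, and $T(f_{u_z})\ge c\delta^2/(4H^2)$ for $z\in W$.

Let $\bar\ell$ be the average of $\ell_{u_z}$ over $W$, and let $z,z'$ be independent and uniform on the whole cube. By (3.2) and (3.4),

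$$E\bar\ell^{\,2}\le4E\exp\big(n\delta^2(u_z,u_{z'})\big)\le4\exp(8n^2\delta^4/k).$$

This is bounded when $n\le N^{2b+a_p}$. By the Cauchy–Schwarz inequality, $E\min(1,\bar\ell)\ge1/(1+E\bar\ell^{\,2})\ge c$. So the two error probabilities of any test of the uniform density against the mixture add up to at least $c$. Thus

$$\text{risk}\ge c\delta^2/H^2\quad\text{for a sample size }n\asymp N^{2b+a_p}.\tag{3.6}$$

*(d) A single functional.* Apart from logarithms, the bounds (3.3), (3.5) and (3.6) have exponents

$$\frac{s\beta}{2\beta+d_{\mathcal D}},\qquad\frac{s\beta}{2\beta+d_p},\qquad\frac{4\beta}{4\beta+d_p}.$$

If $\gamma\le1/2$, then $\gamma$ is one of these and the dimension appearing in it is positive, so the corresponding construction is available. For each high level $j$, it gives a functional $T^{(j)}\in\mathcal T$ and a sample size $n_j$. The risk bound also holds for every $n\le n_j$.

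Put $T=\frac12\sum_jj^{-2}T^{(j)}\in\mathcal T$. Wavelets of different levels are orthogonal. Hence all the summands but the $j$-th are constant on the densities used at level $j$. Given $n$, use the first level with $n_j\ge n$. Then $n_j\asymp n$ and $j\asymp\log n$, which proves the theorem. ∎

Theorems 2.1 and 3.1 together give (1.3).

*Remark 2.* The sample size in (3.3) is the one at which $\omega_j\asymp1$. Thus construction (a) becomes possible at the resolution where the noise of Lemma 2.2 ceases to be small in the norm of the domain. The functional in (a) is smooth on a whole ball of signed functions, so dropping the positivity constraint in (D0) would not improve the rate.

## 4. Examples and final comments

### 4.1 *The root-$n$ threshold*

By (1.2), $\gamma>1/2$ exactly when

$$\beta>\max\left\{\frac{d_p}4,\ \frac{d_p}{2(s-1)},\ \frac{a_qd+t}{1+2(s-1)a_q}\right\}.\tag{4.1}$$

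In that case Corollary 2.1 applies to every $T\in\mathcal T$. Under the reverse strict inequality, some $T\in\mathcal T$ cannot be estimated at the root-$n$ rate uniformly on $\mathcal F$. For Lipschitz differentiability ($s=2$), the thresholds include the following.

| Norm of differentiability | Norm defining the domain | Threshold for $\beta$ |
|---|---|---|
| $L_1$ | $L_1$ | $0$ |
| $L_1$ | $L_{3/2}$ | $d/5$ |
| $L_1$ | $L_q$, $q\ge2$ | $d/4$ |
| $L_1$ | $t$ derivatives in $L_q$, $q\ge2$ | $(d+2t)/4$ |
| $L_p$, $p\le2$ | $L_2$ | $d\max(1-1/p,\,1/4)$ |
| $L_p$, $p\ge2$ | $L_q$, $q\ge p$ | $d/2$ |

On a bounded set of square-integrable densities, then, passing from $L_2$- to $L_1$-differentiability halves the smoothness required. All the norms with $p\le4/3$ give the same threshold there.

The domain can matter even when it is defined by the norm of differentiability itself. For $q=p$, $t=0$, $s=3$ and $1<p<4/3$, the last term in (4.1) is the largest.

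### 4.2 *Entropy and interaction energies*

Take $p=q=\infty$ and $t=0$. A multiple of the entropy $\int g\log g$ belongs to $\mathcal T$ for every $s$, and we recover the known exponent $\min\{1/2,\,4\beta/(4\beta+d)\}$. Theorem 2.1 shows that the integral form is not needed. The threshold $d/4$ holds for the whole class when $s\ge3$, and the exponent holds when $s\ge4$.

Next, let $T(g)=\iint w(x,y)g(x)g(y)\,dx\,dy$, where $w$ is measurable and $|w(x,y)|\le|x-y|^{-\lambda}$ with $0<\lambda<d$. By the Hardy–Littlewood–Sobolev inequality, this form is bounded on the space $L_p$ for which $d_p=\lambda$. Take $q=p$, $t=0$ and $s$ large. Then Corollary 2.1 applies, after rescaling, to every infinitely differentiable function of finitely many such energies, as soon as $\beta>\lambda/4$. No smoothness of $w$ is required.

### 4.3 *Extension of functionals*

Let $\beta<d/4$, $p=1$, $s=2$, $t=0$ and $q=2$. The functional of Theorem 3.1 has an $L_1$-Lipschitz derivative on $\mathcal D$. Its restriction to $\mathcal F$ has no extension with a bounded $L_1$-Lipschitz derivative to any domain (D0) with $q=1$. Indeed, by Theorem 2.1 such an extension could be estimated at the root-$n$ rate. So the domain of a differentiable functional cannot in general be enlarged, even by changing the functional outside the model.

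### 4.4 *Limitations*

The bounds in (1.3) differ by a power of $\log n$, and they do not decide the case of equality in (4.1). They concern the hardest functional in $\mathcal T$; a particular functional may be easier. We have not treated $1<s<2$, or densities that approach zero. The estimator of Theorem 2.1 uses the parameters of the model, and we make no claim that it is easy to compute.
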